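# Minimax Portfolios in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the minimax regret of online portfolio selection can be attained in polynomial time. The answer depends on the range $\kappa$ of the market, the largest ratio of two returns in one round. For $d$ assets and $T$ rounds we give a randomized polynomial-time strategy that knows neither $T$ nor $\kappa$ and is within $O(d+\ln\ln T)$ of minimax whenever $\kappa\le d$. It is the online conversion of an offline estimator that lies between maximum likelihood and Bayes. For $d<\kappa<T$ its regret is $\frac{d-1}2\ln(\kappa T/d^2)$ to leading order, which exceeds the minimax value. For polynomial horizons we prove that no polynomial-time strategy does better, provided learning parity with noise or learning with errors is subexponentially hard. A by-product is the optimal leading constant for Lipschitz exp-concave losses.

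**Contents.** 1 Introduction · 2 Problem Formulation · 3 Conversion Methods · 4 Examples · 5 Computational Complexity · 6 Computational Complexity Proofs · 7 Open Problems · References · A Proof of Theorem 4 · B List of Notation

## 1 Introduction

In online portfolio selection, an investor redistributes her wealth over $d$ assets in each of $T$ rounds. She is compared with the best constant portfolio in hindsight [Cov91]. Finding that portfolio offline is a convex program. Competing with it online costs a regret of about $\frac{d-1}2\ln T$ in log-wealth. This value is minimax [OC98], and the mixture of all portfolios under the Dirichlet($\frac12$) prior attains it [CO96]. The known ways of evaluating this mixture take time exponential in $d$.

Kalai and Vempala [KV02] evaluate the *uniform* mixture in randomized polynomial time. Its regret is $(d-1)\ln(T+1)$, twice the minimax value. Their method needs log-concavity, which the Dirichlet($\frac12$) prior lacks. Later algorithms are much faster but aim only at the right order. Online Newton Step has regret $O(\kappa d\ln T)$ if the returns within a round differ by at most a factor $\kappa$ [AHKS06, HAK07]. VB-FTRL has regret $30(d-1)\ln(T+16d)$ on all markets [JOG22], and $O(d\ln T)$ is now possible at a cost per round independent of $T$ [arX26].

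The problem left by [KV02] is whether the minimax regret itself, with its leading constant, can be reached in time polynomial in $d$ and $T$. We know of no published solution even for $\kappa=2$.

We approach it by Hutter's offline to online conversion [Hut14]. He starts from estimators that need not be consistent over time and normalizes the ratio of successive values. The extra regret is the sum of the log-normalizers, and a mixture over horizons removes the need to know $T$. For us the gain is freedom of design. Once we give up exact consistency, a log-concave estimator can replace the non-log-concave prior.

**Applications.** (i) Daily returns of traded assets typically differ by a small factor, far below the number of assets. This is the regime in which we reach the minimax regret.

(ii) Let the return of asset $i$ be the probability that model $i$ gave to the next symbol. Then portfolios are linear interpolations of $d$ models, and regret is extra code length. The range is at most $\kappa$ if no model assigns a probability below $1/\kappa$.

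(iii) The conversion applies to all Lipschitz exp-concave losses on convex sets.

**Contributions & contents.** Section 2 fixes the setting. Section 3 introduces the offline estimator, which we call the smoothed maximum, and converts it (Theorem 3).

Section 4 shows why its two extremes, Bayes and maximum likelihood, do not suffice. We determine the minimax regret to within $O(d)$ for all $d$, $T$ and $\kappa$, and find that our strategy attains it for $\kappa\le d$ (Theorem 4). We also halve the leading term of the exponential weights bound for Lipschitz exp-concave losses (Theorem 5).

Section 5 states that the strategy runs in polynomial time (Theorem 6). It also states that its excess over minimax for $\kappa>d$ is, to leading order, unavoidable in polynomial time (Theorem 7). Only Theorem 7 uses a hardness assumption. Both proofs are in Section 6, and Section 7 lists what remains open.

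## 2 Problem Formulation

Let $d\ge2$, and let $\Delta\subset\mathbb R^d$ be the probability simplex. We write $\mathbf 1$ for the all-ones vector, $e_i$ for unit vectors, $\|\cdot\|$ for the Euclidean norm, and $\log$ for $\log_2$.

**Markets and strategies.** A market is a sequence of nonzero return vectors $x_t\in[0,\infty)^d$. A strategy chooses $a_t\in\Delta$ knowing $x_{<t}$. Its wealth, the wealth of a constant portfolio $b$, and the best wealth in hindsight are

$$\hat S_T:=\prod_{t=1}^T\langle a_t,x_t\rangle,\qquad S_T(b):=\prod_{t=1}^T\langle b,x_t\rangle,\qquad S_T^*:=\max_{b\in\Delta}S_T(b).$$

Dividing the initial capital among several strategies gives a strategy whose wealth is the weighted average of theirs.

**Range.** The market $x_{1:T}$ has *range* $\kappa$ if $\max_ix_{t,i}\le\kappa\min_ix_{t,i}$ for all $t\le T$. Every market has range $\infty$. Our bounds are expressed through

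$$v:=\frac{(\kappa-1)^2}{\kappa}\in[0,\infty]\qquad\text{and}\qquad\Lambda(y):=\frac{d-1}2\ln\Big(1+\frac{yT}{d^2}\Big).$$

Note that $\kappa-2\le v\le\kappa$.

**Performance measure.** The regret is $R_T:=\ln(S_T^*/\hat S_T)$. The minimax regret $R^*=R^*(d,T,\kappa)$ is the infimum over deterministic strategies of the supremum over markets of range $\kappa$.

A randomized strategy *guarantees* regret $r$ if, on every such market, $R_T\le r$ with probability at least $\frac12$. Dividing the capital over its coin sequences shows that $r\ge R^*-\ln2$. A strategy is *fast* if it may toss coins and runs in time polynomial in $d$, $T$ and the bit length of the (rational) returns.

**Time consistency.** Suppose that for $\ell$ rounds the returns are taken from a list $x^0,\dots,x^k$ with $\sum_ix^i=\mathbf 1$. Then $\sum_i\langle a_t,x^i\rangle=1$. So for every deterministic strategy and every past, the wealth factor $W(\omega):=\prod_t\langle a_t,x^{\omega_t}\rangle$ of these rounds satisfies

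$$\sum_{\omega\in\{0,\dots,k\}^\ell}W(\omega)=1.\tag{TC}$$

A strategy is thus an online estimator in the sense of [Hut14].

## 3 Conversion Methods

We adapt two of Hutter's conversions to portfolios, and design an offline estimator for which both are cheap.

**Naive normalization.** Let $q_t=q_t(x_{1:t})>0$ be offline values. Suppose there are vectors $r_t\ge0$, chosen before $x_t$ is seen, with

$$q_t\le q_{t-1}\langle r_t,x_t\rangle.\tag{1}$$

Play $a_t:=r_t/\mathcal N_t$, where $\mathcal N_t:=\sum_ir_{t,i}$. Multiplying (1) over $t$ gives

$$\ln\frac{q_T}{\hat S_T}\le\ln q_0+\sum_{t=1}^T\ln\mathcal N_t.\tag{2}$$

If all returns are unit vectors, the least valid $r_t$ is Hutter's naive ratio, and (2) is his regret formula. We want $q_T$ large compared with $S_T^*$, all $\mathcal N_t$ close to 1, and $r_t$ tractable.

**The smoothed maximum.** For later use we work slightly more generally. Let $K\subset\mathbb R^d$ be compact and convex, and let $f_1,f_2,\dots:K\to[0,\infty)$ be continuous and concave. Assume that $S_t:=f_1\cdots f_t$ is not identically zero, and put $S_0:=1$. Portfolios correspond to $K=\Delta$ and $f_t=\langle\cdot,x_t\rangle$. For a width $\sigma>0$ and $u\in\mathbb R^d$ define

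$$g_t^\sigma(u):=\max_{b\in K}S_t(b)\,e^{-\|b-u\|^2/2\sigma^2},\qquad\bar p_t^\sigma:=\frac{\int p_t^\sigma(u)\,g_t^\sigma(u)\,du}{\int g_t^\sigma(u)\,du}\in K,$$

where $p_t^\sigma(u)$ is the maximizer. It is unique, since the logarithm of the objective is strongly concave. This logarithm is also jointly concave in $(b,u)$, so $g_t^\sigma$ is log-concave.

The integral of $g_t^\sigma$ maximizes over distances below $\sigma$ and averages over larger ones. Mixing over a net and using a local method near each net point is a known idea [CL01, GG15], but such nets have exponential size. Here the net is replaced by one log-concave density. The function $-\ln g_t^\sigma$ is a Moreau envelope, and $\int g_0^\sigma$ is a rescaled Wills functional, whose role in Gaussian coding is studied in [Mou23].

**Lemma 1 (One step).** *Let $p=p_{t-1}^\sigma(u)$, and suppose $f_t(b)\le f_t(p)+L\|b-p\|$ on $K$. Then*

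$$g_t^\sigma(u)\le g_{t-1}^\sigma(u)\Big(f_t(p)+\min\Big\{\sigma L,\ \frac{\sigma^2L^2}{2f_t(p)}\Big\}\Big),$$

*where the second entry is read as $\infty$ if $f_t(p)=0$.*

*Proof.* Let $b\in K$ and $z:=\|b-p\|$. Strong concavity and optimality of $p$ give

$$S_{t-1}(b)e^{-\|b-u\|^2/2\sigma^2}\le g_{t-1}^\sigma(u)\,e^{-z^2/2\sigma^2}.$$

It remains to bound $(f_t(p)+Lz)e^{-z^2/2\sigma^2}$. The first bound follows from $ze^{-z^2/2\sigma^2}\le\sigma$. The second follows from

$$Lz\le f_t(p)\frac{z^2}{2\sigma^2}+\frac{\sigma^2L^2}{2f_t(p)}\qquad\text{and}\qquad(1+y)e^{-y}\le1.\qquad∎$$

**Lemma 2 (Initial volume).** *If $\|b\|_1\le\rho$ on $K$, then*

$$\int g_0^\sigma(u)\,du\le(2\pi\sigma^2)^{d/2}\,e^d\Big(1+\frac\rho{\sigma d}\Big)^d.$$

*Proof.* Let $\lambda:=d/\rho$. On $K$ we have $1\le e^{d-\lambda\|b\|_1}$, hence

$$g_0^\sigma(u)\le e^d\prod_{i=1}^d\max_{b_i\in\mathbb R}e^{-(b_i-u_i)^2/2\sigma^2-\lambda|b_i|}.$$

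The $i$-th factor equals $e^{-u_i^2/2\sigma^2}$ for $|u_i|\le\lambda\sigma^2$, and is at most $e^{-\lambda(|u_i|-\lambda\sigma^2)}$ otherwise. Its integral is at most $\sqrt{2\pi}\sigma+2/\lambda\le\sqrt{2\pi}\sigma(1+\frac1{\sigma\lambda})$. ∎

**The offline estimator for portfolios.** For $K=\Delta$ let

$$q_t^\sigma:=(2\pi\sigma^2)^{-1/2}\int_{\mathbb R^d}g_t^\sigma(u)\,du.$$

The component of $u$ along $\mathbf 1$ contributes only a Gaussian factor to $g_t^\sigma$. So $q_t^\sigma$ equals the integral of $g_t^\sigma$ over the hyperplane containing $\Delta$, and is therefore nondecreasing in $\sigma$. Inserting the best portfolio into $g_T^\sigma$, and using Lemma 2 with $\rho=1$, we get

$$q_T^\sigma\ge(2\pi\sigma^2)^{\frac{d-1}2}S_T^*,\qquad q_0^{1/d}\le(2\pi/d^2)^{\frac{d-1}2}(2e)^d.\tag{3}$$

On markets of range $\kappa$ the estimator is nearly time-consistent:

$$q_t^\sigma\le q_{t-1}^\sigma\,\big\langle\,\bar p_{t-1}^\sigma+\min\{\sigma,\tfrac12v\sigma^2\}\mathbf 1,\ x_t\big\rangle.\tag{4}$$

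To see this, apply Lemma 1 and integrate over $u$. For the first entry of the minimum, take $L=\|x_t\|\le\langle\mathbf 1,x_t\rangle$.

For the second entry assume $\kappa<\infty$. Both sides of (4) are homogeneous in $x_t$, so we may scale $x_t$ into $[1,\kappa]^d$. Then $f_t(p)\ge1$. Since $b-p\perp\mathbf 1$, we may take $L=\|x_t-\mathbf 1\|$. The function $(y-1)^2/y$ increases on $[1,\infty)$, hence $L^2\le v\langle\mathbf 1,x_t\rangle$. This proves (4).

**Mixture.** The right width depends on $T$ and $\kappa$, so we mix over guesses. In general the far-horizon components make such a mixture intractable [Hut14]. We avoid this by letting them coincide at early times. For $j,k\in\mathbb N_0$, *component* $(j,k)$ uses in round $t$

$$\varepsilon_t:=\max\{2^{-j},t^{-2}\},\qquad\sigma_t:=\frac1d\max\{2^{-k},t^{-2}\},\qquad a_t:=\frac{\hat p_t+2\varepsilon_t\mathbf 1}{1+2d\varepsilon_t}.$$

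Here $\hat p_t\in\Delta$ is any estimate with

$$\|\hat p_t-\bar p_{t-1}^{\sigma_t}\|_\infty\le\varepsilon_t.\tag{5}$$

The strategy $a^{\rm mix}$ gives component $(j,k)$ the initial capital $w_jw_k$, where $w_j:=\frac1{(j+1)(j+2)}$.

**Theorem 3 (Regret of the converted smoothed maximum).** *For every $T\ge1$, every $\kappa\in[1,\infty]$ and every market $x_{1:T}$ of range $\kappa$, the strategy $a^{\rm mix}$ satisfies*

$$R_T\le\Lambda(\min\{v,T\})+9d+4\ln(\log T+3).$$

*A single component, determined by $d$, $T$ and $\kappa$, satisfies the bound without the last term.*

*Proof.* Let $v':=\min\{v,4T\}$ and $j:=\lceil\log T\rceil$. Let $k\ge0$ be least with $4^k\ge v'T/d^2$. Then

$$\varepsilon_t\ge\frac1{2T},\qquad\sum_{t\le T}\varepsilon_t\le1+\frac{\pi^2}6,\qquad4^k\le16\Big(1+\frac{\min\{v,T\}\,T}{d^2}\Big).$$

We claim that $\min\{\sigma_t,\frac12v\sigma_t^2\}\le\varepsilon_t$. This is clear if $\sigma_t=t^{-2}/d$. Otherwise $v'\sigma_t^2\le1/T$. If $v'=v$, this gives $\frac12v\sigma_t^2\le\frac1{2T}$. If $v'=4T$, it gives $\sigma_t\le\frac1{2T}$.

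Put $\sigma_0:=\sigma_1=1/d$ and $q_t:=q_t^{\sigma_t}$. By (4), (5) and $\sigma_t\le\sigma_{t-1}$, inequality (1) holds for $t\le T$ with $r_t=\hat p_t+2\varepsilon_t\mathbf 1$. The normalizer is $\mathcal N_t=1+2d\varepsilon_t$. By (2) and (3), the regret of component $(j,k)$ is at most

$$(d-1)\ln\frac1{d\sigma_T}+d\ln(2e)+2d\sum_{t\le T}\varepsilon_t\ \le\ \Lambda(\min\{v,T\})+\Big(\ln4+\ln(2e)+2+\frac{\pi^2}3\Big)d.$$

The bracket is below 9. Mixing adds at most $\ln\frac1{w_jw_k}$, and $j,k\le\log T+1$. ∎

## 4 Examples

We first look at the two classical estimators between which the smoothed maximum interpolates, and then at two problems that it solves.

**Bayes.** Mixtures of constant portfolios need no normalization, but the standard ones lose at the boundary of $\Delta$. Take the Dirichlet($\alpha$) prior with $\alpha\le1$, and the market $x_t=(2,1,\dots,1)$ of range 2. Let $A:=\alpha(d-1)$. The variable $y=1-b_1$ has law Beta$(A,\alpha)$, which stochastically dominates Beta$(A,1)$. Hence

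$$\hat S_T/S_T^*\le\mathbb E\,e^{-Ty/2}\le\Gamma(A+1)(2/T)^A,\qquad\text{so}\qquad R_T\ge\alpha(d-1)\ln\frac T{2d}.$$

Theorem 3 has leading term $\frac{d-1}2\ln(T/d^2)$ for $\kappa=2$ and $T\gg d^2$. This is less than half the regret of the uniform mixture. It is also about $\frac d2\ln d$ below that of the Dirichlet($\frac12$) mixture. Cover's asymptotic $\frac{d-1}2\ln T$ for the uniform mixture [Cov91] requires the best portfolio to stay in the interior.

**Maximum likelihood.** Take $q_t=S_t^*$, and suppose all past returns equal $\mathbf 1$. For (1) to hold for each $x_t=\mathbf 1+(\kappa-1)e_i$, we need $\mathcal N_t\ge d\kappa/(d+\kappa-1)$. This can recur in every round, so for $\kappa>1$ the bound (2) is linear in $T$. Naive normalization fails in a similar way for the Good–Turing estimator in [Hut14].

**Markets of bounded range.** The next theorem, proved in Appendix A, gives the benchmark for Theorem 3.

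**Theorem 4 (Minimax regret for a given range).** *For all $d\ge2$, $T\ge1$ and $\kappa\in(1,\infty]$,*

$$\Lambda(\min\{v,d\})-4d\ \le\ R^*(d,T,\kappa)\ \le\ \Lambda(\min\{v,d\})+9d.$$

*In particular, for $\kappa\le d$ the regret of $a^{\rm mix}$ is at most $R^*+13d+4\ln(\log T+3)$.*

So the minimax regret essentially stops growing at $\kappa\approx d$, while the bound for $a^{\rm mix}$ grows until $\kappa\approx T$. Section 5 explains the difference.

**Exp-concave losses.** A loss $\ell_t:K\to\mathbb R$ is $\eta$-exp-concave if $e^{-\eta\ell_t}$ is concave. Continuous exponential weights has regret at most $\frac d\eta(1+\ln(T+1))$ [HAK07]. By the Bayes example, its leading term does not improve when the gradients are bounded. For the smoothed maximum it does.

**Theorem 5 (Lipschitz exp-concave losses).** *Let $K\subset\mathbb R^d$ be compact, convex and contained in a ball of radius $D$. Let the $\ell_t$ be $\eta$-exp-concave and differentiable with $\|\nabla\ell_t\|\le L$. Take $f_t=e^{-\eta\ell_t}$ and $\sigma=\sqrt{d/T}/(\eta L)$. Then the predictions $a_t=\bar p_{t-1}^\sigma$ satisfy*

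$$\sum_{t=1}^T\ell_t(a_t)-\min_{b\in K}\sum_{t=1}^T\ell_t(b)\ \le\ \frac d\eta\Big[\ln\Big(1+\frac{\eta LD\sqrt T}d\Big)+\frac32\Big].$$

*Proof.* Center the ball at 0. By concavity, Lemma 1 applies with slope $\eta Lf_t(p)$. It gives $g_t^\sigma(u)\le g_{t-1}^\sigma(u)f_t(p)(1+\frac d{2T})$. Integration and Jensen's inequality yield

$$\int g_t^\sigma\le f_t(a_t)\Big(1+\frac d{2T}\Big)\int g_{t-1}^\sigma.$$

Multiply over $t$. Then use $\int g_T^\sigma\ge(2\pi\sigma^2)^{d/2}\max_KS_T$ and Lemma 2 with $\rho=D\sqrt d$. ∎

As $T\to\infty$ the bound is $\frac d{2\eta}\ln T+O(1)$. The constant $\frac12$ cannot be lowered, by Theorem 4 applied to the losses $-\frac1\eta\ln\langle b,x_t\rangle$ with $d+1$ assets and $\kappa=2$.

## 5 Computational Complexity

**Complexity of $a^{\rm mix}$.** The strategy has infinitely many components, each defined by an integral of a maximum. It is nevertheless fast.

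**Theorem 6 (The conversion is fast).** *For every $\delta\in(0,1)$ there is a randomized algorithm that, with probability at least $1-\delta$, implements $a^{\rm mix}$ in all rounds. Round $t$ takes time polynomial in $d$, $t$, $\ln\frac1\delta$ and the bit length of $x_{<t}$.*

Together with Theorem 4, this solves our problem for $\kappa\le d$ without any assumption. As in [KV02], the degree of the polynomial is high.

**Complexity of general strategies.** For larger ranges we show that no fast strategy improves on $a^{\rm mix}$. Some assumption is needed here. The wealth of the Dirichlet($\frac12$) mixture is a sum of $d^T$ easily computed terms, so that mixture is fast if P = PSPACE.

Let $Q=Q(m)\ge2$ be a polynomially bounded modulus. Call $\xi\in\mathbb Z_Q$ *small* if its cyclic distance from 0 is less than $\frac12\lfloor Q/2\rfloor$. Let $\chi_m$ be a distribution on $\mathbb Z_Q$ that is small with probability at least $\frac12+c_0$, for a constant $c_0>0$. A *sample* for a key $s\in\mathbb Z_Q^m$ is $(c,\langle c,s\rangle+\xi)$, with $c\in\mathbb Z_Q^m$ uniform and $\xi\sim\chi_m$ independent.

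**Assumption H.** *For some such $Q$ and $\chi$ and some $\zeta>\frac12$, circuits of size $2^{m^\zeta}$ have advantage $o(1)$ in distinguishing independent samples for one uniformly random key from independent uniform vectors.*

For $Q=2$ this is subexponential hardness of learning parity with constant noise. The best known attack takes time $2^{O(m/\log m)}$ [BKW03], and a similar assumption is used in [YZ16]. For larger $Q$ it is subexponential hardness of learning with errors [Reg09], as used for instance in [Tie23]. Either one suffices.

**Theorem 7 (The smoothed maximum is optimal among fast strategies).** *Assume H. Let $1<\gamma<\tau$, $T=\lceil d^\tau\rceil$ and $\kappa=\lceil d^\gamma\rceil$. Consider any fast strategy, even one with polynomial advice depending on $d$. For every $\varepsilon>0$ and all large $d$, there is a market of range $\kappa$ on which, with probability at least $1-\varepsilon$,*

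$$R_T\ge\Big(\frac{\tau+\gamma-2}2-\varepsilon\Big)d\ln d.$$

**Corollary 8 (The threshold is $\kappa=d$).** *Assume H. Let $T=\lceil d^\tau\rceil$ and $\kappa=\lceil d^\gamma\rceil$ with $\tau>1$ and $\gamma>0$. As $d\to\infty$, the least coefficient of $d\ln d$ that can be guaranteed is*

| range | all strategies | fast strategies |
|---|---|---|
| $\gamma\le1$ | $\frac12\max\{\tau+\gamma-2,0\}$ | $\frac12\max\{\tau+\gamma-2,0\}$ |
| $1<\gamma<\tau$ | $\frac12(\tau-1)$ | $\frac12(\tau+\gamma-2)$ |
| $\gamma\ge\tau$ | $\frac12(\tau-1)$ | $\tau-1$ |

*The strategy $a^{\rm mix}$ attains every entry of the last column.*

The middle column is Theorem 4. The upper bounds in the last column are Theorems 3 and 6. Its lower bounds are Theorem 4 in the first row, Theorem 7 in the second, and the limit $\gamma\uparrow\tau$ of Theorem 7 in the third.

The plan for Theorem 7 comes from the lower bounds in [Hut14]. By (TC), the sequences on which a fast strategy does well form a small and quickly decidable set, so one looks for a sequence outside this set that is good offline. Hutter finds it by diagonalization and builds the offline estimator around it. Our offline benchmark is fixed, so the sequence must be explained by a constant portfolio.

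We run a horse race whose win counts are encrypted in the returns of a few extra assets. A portfolio that holds these assets in proportions given by the key predicts almost all counts. It needs to hold a horse only where decryption fails. Most horses therefore keep weight zero, and can be raced again with smaller counts and a new key. This continues until the counts drown in the background forced by the range $\kappa$.

## 6 Computational Complexity Proofs

**Proof of Theorem 6.** We use log-concave sampling [AK91, LV07] in the following form. Let $h$ be concave and $L$-Lipschitz on $[-R,R]^d$, and let $\psi:[-R,R]^d\to[0,1]$ be 1-Lipschitz. Suppose both can be evaluated to any number of bits in polynomial time. Then $\int\psi e^h/\int e^h$ can be estimated to within $\varepsilon$, with probability $1-\delta$, in time polynomial in $d,R,L,\frac1\varepsilon,\ln\frac1\delta$ and the evaluation time.

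**Few components are distinct.** Let $J_t:=\lceil2\log t\rceil$. All indices $j\ge J_t$ give the same $\varepsilon_1,\dots,\varepsilon_t$, and all $k\ge J_t$ give the same $\sigma_1,\dots,\sigma_t$. In round $t$ we keep one account for each pair in $\{0,\dots,J_t\}^2$, where $J_t$ stands for all indices from $J_t$ on. The components in one account share their estimates $\hat p$. When $J_t$ grows, accounts are split in proportion to the initial weights.

It therefore suffices to achieve (5) for $(J_t+1)^2$ pairs $(\sigma,\varepsilon)$, with total failure probability $\delta/(t(t+1))$. All these pairs have $\frac1{dt^2}\le\sigma\le1$ and $\varepsilon\ge t^{-2}$.

**One component.** Write $g=g_{t-1}^\sigma$ and $p=p_{t-1}^\sigma$. We have $\int g\ge(2\pi\sigma^2)^{d/2}S_{t-1}^*$, and $g(u)\le S_{t-1}^*e^{-\|u\|^2/8\sigma^2}$ for $\|u\|\ge2$. So for $R\ge2$, the fraction of the mass of $g$ outside $[-R,R]^d$ is at most $2^{d+1}d\,e^{-R^2/8}$. This is below $\varepsilon/2d$ for some $R=O(\sqrt{d+\ln(1/\varepsilon)})$.

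On the cube, $\ln g$ is concave and $(R\sqrt d+1)/\sigma^2$-Lipschitz. The map $p$ is a proximal map of a closed convex function, hence 1-Lipschitz.

To evaluate both, replace $\Delta$ by $(1-\eta)\Delta+\frac\eta d\mathbf 1$ with $\eta\le\frac12$. This changes $\ln g(u)$ by at most $\eta$ times a polynomial, and it bounds the partial derivatives of $\ln S_{t-1}$ by $td/\eta$. The ellipsoid method [GLS88] then finds $\ln g(u)$ in time polynomial in the number of bits required. By strong concavity, its near-maximizer also approximates $p(u)$.

Now estimate each coordinate of the mean of $p$ on the cube to within $\varepsilon/2d$. The resulting vector is within Euclidean distance $\varepsilon$ of $\bar p_{t-1}^\sigma$. Its projection onto $\Delta$ satisfies (5). ∎

**Proof of Theorem 7.** All asymptotics are for $d\to\infty$. Choose $\theta$ with $\max\{1,1/\zeta\}<\theta<2$, and let $m:=\lceil(\ln d)^\theta\rceil$. Then every polynomial in $d$ is eventually below $2^{m^\zeta}$, while $\exp(\sqrt m\,\ln^{O(1)}m)=d^{o(1)}$.

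**Encryption with linear decryption.** Using ciphertexts as learning instances goes back to [KeV94]. Reducing noise by a majority vote and interpolating on the typical values of a sum is taken from [Dan16]; see also [KKMS08].

A *ciphertext* of a bit $\mu$ is a matrix $C$ whose rows are $r:=2\lceil\ln^2m\rceil+1$ fresh samples, each with $\mu\lfloor Q/2\rfloor$ added to its last entry. We construct

- an integer $B=d^{o(1)}$,
- a map $\phi$ from matrices to $\{0,1,2\}^B$, computed by circuits of size $d^{o(1)}$, and
- a probability vector $\psi_s\in\mathbb R^B$ for each key $s$,

such that, uniformly in $s$ and $\mu$,

$$B\langle\psi_s,\phi(C)\rangle=B+\mu\qquad\text{with probability }1-m^{-\omega(1)}.\tag{6}$$

Let $s':=(-s,1)$. Row $k$ satisfies $\langle C_k,s'\rangle=\xi_k+\mu\lfloor Q/2\rfloor$. Decode to 0 if most of these values are small, and to 1 otherwise. If $\xi$ is small, then $\xi+\lfloor Q/2\rfloor$ is not. So by Hoeffding's inequality, decoding errs with probability at most $e^{-2c_0^2r}$.

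For $0\le l<\lceil\log Q\rceil$ let

$$Z_{kl}:=\sum_{i=1}^{m+1}\mathrm{bit}_l(C_{ki}s_i'\bmod Q).$$

Since $\langle C_k,s'\rangle\equiv\sum_l2^lZ_{kl}\pmod Q$, the decoded bit is a function $\mathrm{Dec}(Z)$.

Given $s$, the first $m$ terms of $Z_{kl}$ are independent bits. So there are intervals $I_l\subseteq\{0,\dots,m+1\}$ of $O(\sqrt m\ln m)$ integers, depending only on $s$, such that all $Z_{kl}\in I_l$ with probability $1-m^{-\omega(1)}$. On this event $\mathrm{Dec}(Z)$ equals

$$P_s:=\sum_{z\in\prod_{k,l}I_l}\mathrm{Dec}(z)\prod_{k,l}\ \prod_{y\in I_l\setminus\{z_{kl}\}}\frac{Z_{kl}-y}{z_{kl}-y}.$$

Each $Z_{kl}$ is a sum of some of the $r(m+1)Q$ indicators $[C_{ki}=y]$, $y\in\mathbb Z_Q$. Hence $P_s$ is a polynomial in these indicators of degree $O(\sqrt m\ln^4m)$. In each linear factor, the absolute values of the coefficients sum to $m^{O(1)}$. So the absolute coefficient sum of $P_s$ is $\exp(O(\sqrt m\ln^5m))$, uniformly in $s$. The number of monomials up to that degree obeys the same bound. Let $B=d^{o(1)}$ exceed twice this bound.

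Let $\phi(C)$ list $1+X$ and $1-X$ for every such monomial $X$, padded with ones. If $X$ has coefficient $\alpha_X$ in $P_s$, let $\psi_s$ put weight $|\alpha_X|/B$ on the entry $1+\mathrm{sign}(\alpha_X)X$. Put the remaining weight on a padding entry. Then $B\langle\psi_s,\phi(C)\rangle=B+P_s(C)$, which proves (6).

Now let $N$ be a power of two and $y\in\{0,\dots,N-1\}$. Encrypt the bits of $y$ as $C^0,C^1,\dots$, and define the *code* of $y$ as

$$F:=B\Big(\mathbf 1+\sum_{l<\log N}2^l\phi(C^l)\Big)\in[0,2BN]^B.$$

If (6) holds for all its bits, then

$$\langle\psi_s,F\rangle=BN+y.\tag{7}$$

**Scales.** Let $\nu_1:=\tau-1$ and $\nu_{j+1}:=\frac12\max\{\nu_j,\tau-\gamma\}$. Let $J$ be the first index with $\nu_J\le\tau-\gamma$. Then $J\ge2$ is a constant, and

$$\nu_1>\dots>\nu_J>\nu_{J+1}=\tfrac12(\tau-\gamma)>0.$$

The market has $J$ stages of $\ell:=\kappa\beta$ rounds each, where $\beta:=\lfloor T/(J\kappa)\rfloor$. Any remaining rounds have return $\mathbf 1$.

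Let $N_1$ be the largest power of two not exceeding $\ell/(12JBd)$. Put $M_j:=\beta+3BN_j$, and let $N_{j+1}$ be the largest power of two not exceeding $\sqrt{M_j}/(3B)$. By induction,

$$N_j=d^{\nu_j+o(1)},\qquad\sqrt{M_j}=d^{\nu_{j+1}+o(1)}.\tag{8}$$

For large $d$, the $N_j$ decrease, $\kappa\ge4d$, and $dM_j\le\ell/2$.

**Constructing the market.** There are four kinds of assets:

- *horses*, arranged in groups of $G:=\lceil\ln d\rceil$;
- one *group asset* for each stage and each group;
- $B$ *key assets* for each stage;
- at least one *cash* asset.

We take as many groups as fit into $d$ assets, so there are $(1-o(1))d$ horses. Initially all horses are *live*.

Let $H_j$ be the set of horses that are live in stage $j$. Draw a fresh uniform key $s_j$. For each $i\in H_j$, independently draw a uniform $y_i\in\{0,\dots,N_j-1\}$ and a code $F_i$ of it. Regard $F_i$ as a vector supported on the key assets of stage $j$. Let $e_{j,i}$ be the unit vector of the stage-$j$ asset of the group of $i$. Define

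$$x^i:=\frac1\kappa\mathbf 1+\frac12\Big(e_i+\frac{e_{j,i}}G+\frac{F_i}{2BN_jd}\Big),\qquad x^0:=\mathbf 1-\sum_{i\in H_j}x^i.$$

Every entry of $\sum_{i\in H_j}x^i$ is at most $\frac d\kappa+\frac12\le\frac34$. So $x^0\ge\frac14\mathbf 1$, and all these vectors lie in $[\frac1\kappa,1]^d$. Thus the market has range $\kappa$. Set

$$n_i:=\beta+2BN_j+y_i\in[\tfrac23M_j,M_j],\qquad n_0:=\ell-\sum_{i\in H_j}n_i\ge\frac\ell2.$$

Let $\omega$ be a uniformly random sequence of length $\ell$ with these counts $\mathbf n$. The returns of stage $j$ are $x^{\omega_1},\dots,x^{\omega_\ell}$. The counts determine the $y_i$, so on its support the law of $\omega$ is

$$U(\omega)=N_j^{-|H_j|}\binom{\ell}{\mathbf n}^{-1}.$$

A live group *fails* in stage $j$ if (7) is violated for one of its horses. Its horses are then not live in later stages. By (6), a group fails with probability at most $G\log N_1\cdot m^{-\omega(1)}=o(1)$. By Markov's inequality, with probability $1-o(1)$,

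$$|H_j|=(1-o(1))d\qquad\text{for all }j\le J.\tag{9}$$

**Fast strategies earn little.** Let $W_j$ be the wealth factor of the strategy in stage $j$. We claim that, with probability $1-o(1)$,

$$W_j\le e^dU(\omega).\tag{10}$$

Fix any outcome of the earlier stages, including $H_j$. Consider the following test on a list of vectors in $\mathbb Z_Q^{m+1}$. It draws the $y_i$ and builds their codes, using the given vectors as samples. It draws $\omega$ and runs the strategy through the fixed earlier stages and through stage $j$. It accepts if (10) is violated.

The test needs neither $s_j$ nor any later stage. With the earlier stages hard-wired, it is a randomized circuit of size polynomial in $d$, up to an exponentially small error in sampling $\omega$.

If the vectors are samples for a random key, the test reproduces stage $j$. If they are uniform, the ciphertexts are independent of the $y_i$, and hence of $\omega$. In that case, condition on the ciphertexts and on the coins of the strategy. Then $\omega\sim U$, and $\sum_\omega W_j(\omega)=1$ by (TC). By Markov's inequality, the test accepts with probability at most $e^{-d}$.

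Assumption H now bounds the probability that (10) is violated by $e^{-d}+o(1)$. The bound is uniform in the earlier stages, since H covers all circuits of this size. This proves the claim.

**One portfolio earns much more.** Define holdings $h\ge0$ of the non-cash assets as follows.

- The key assets of stage $j$ get $2BN_jd\,\psi_{s_j}$.
- The stage-$j$ asset of a group gets $BN_jG$ if the group is live in stage $j$ and does not fail there.
- A horse $i$ whose group fails in stage $j$ gets $2BN_j+y_i-\langle\psi_{s_j},F_i\rangle\in[0,3BN_j]$, with $y_i$ and $F_i$ from that stage.
- All other holdings are zero.

The holdings sum to at most $6JBN_1d\le\ell/2$. So $b:=2h/\ell$, with the remainder placed in cash, is a portfolio.

Fix a stage $j$ and a horse $i\in H_j$. Then

$$\ell\langle b,x^i\rangle=\beta+h_i+\frac{\langle h,e_{j,i}\rangle}G+\langle\psi_{s_j},F_i\rangle=:n_i+\delta_i.$$

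If the group of $i$ fails in stage $j$, then $\delta_i=0$ by the choice of $h_i$. Otherwise (7) gives $\delta_i=h_i$, which is nonzero only if the group fails later. In both cases $0\le\delta_i\le3BN_{j+1}\le\sqrt{M_j}$. Moreover, $\ell\langle b,x^0\rangle=n_0-\sum_{i\in H_j}\delta_i\ge\ell/4$.

The numbers $\langle b,x^i\rangle$, for $i\in H_j\cup\{0\}$, sum to 1. Bounding relative entropy by $\chi^2$ gives

$$\sum_{i\in H_j\cup\{0\}}n_i\ln\frac{n_i}{\ell\langle b,x^i\rangle}\ \le\ \sum_{i\in H_j}\frac{\delta_i^2}{n_i}+\frac{(\sum_{i\in H_j}\delta_i)^2}{\ell/4}\ \le\ \frac32d+\frac{4d^2M_j}\ell\ \le\ 4d.$$

Stirling's bounds $\sqrt n(n/e)^n\le n!\le e\sqrt n(n/e)^n$ give

$$\binom\ell{\mathbf n}\prod_{i\in H_j\cup\{0\}}\Big(\frac{n_i}\ell\Big)^{n_i}\ge e^{-|H_j|-1}M_j^{-|H_j|/2}.$$

Since $|H_j|+1\le d$, the wealth factor of $b$ in stage $j$ is at least

$$e^{-5d}M_j^{-|H_j|/2}\binom\ell{\mathbf n}^{-1}=e^{-5d}\Big(\frac{N_j}{\sqrt{M_j}}\Big)^{|H_j|}U(\omega).\tag{11}$$

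**Summing over the stages.** With probability $1-o(1)$, (9) and (10) hold in all $J$ stages. Then (11) and (8) give

$$R_T\ge\sum_{j=1}^J\Big(|H_j|\ln\frac{N_j}{\sqrt{M_j}}-6d\Big)=(\nu_1-\nu_{J+1}+o(1))\,d\ln d,$$

and $\nu_1-\nu_{J+1}=\frac12(\tau+\gamma-2)$. The market was drawn independently of the coins of the strategy. By averaging, some fixed market gives this regret with probability $1-o(1)$ over the coins. ∎

## 7 Open Problems

Corollary 8 determines the leading term of the best regret in polynomial time, for polynomial horizons and under Assumption H. It does not cover horizons such as $T=2^{\sqrt d}$, where time polynomial in $T$ suffices to break our ciphertexts. For $\kappa\le d$ our strategy may still exceed the minimax regret by $O(d)$, which matters when $vT$ is not much larger than $d^2$.

The main practical shortcoming is the cost of sampling.

**Open Problem 9 (Cheap minimax strategy).** *For $\kappa\le d$, is there a deterministic strategy with regret $R^*+O(d)$ whose time per round is polynomial in $d$ and $\ln T$?*

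The hard market changes its law from stage to stage, and the proof relies on later stages being hidden during earlier ones. We do not know whether fast strategies can reach the minimax leading term on all i.i.d. markets of unbounded range.

## A Proof of Theorem 4

**Upper bound.** The single component of Theorem 3, run with exact means, is deterministic and gives $R^*\le\Lambda(v)+9d$.

By [CO96, Theorem 2], the Dirichlet($\frac12$) mixture satisfies on every market

$$\frac{S_T^*}{\hat S_T}\le\frac{\Gamma(\frac12)\,\Gamma(T+\frac d2)}{\Gamma(\frac d2)\,\Gamma(T+\frac12)}.$$

We have $\Gamma(T+\frac d2)/\Gamma(T+\frac12)\le(T+d)^{(d-1)/2}$ and $\Gamma(z)\ge\sqrt{2\pi}\,z^{z-1/2}e^{-z}$. These give $R^*\le\Lambda(d)+d$.

**Lower bound.** We use the classical bound of regret by mutual information. Since $R^*$ is nondecreasing in $\kappa$, we may assume $v\le d$, and so $\kappa\le d+2$.

Let $P_0$ be the law of a vector $x$ whose entries are independently $\kappa$ with probability $p:=\frac1{2\kappa}$ and 1 otherwise. Each entry has mean $\bar x:=1+(\kappa-1)p\in[1,\frac32]$. For $b\in\Delta$ define the probability distribution

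$$P_b(x):=P_0(x)\langle b,x\rangle/\bar x.$$

Draw $b$ uniformly from $\Delta$, and then draw $x_1,\dots,x_T$ independently from $P_b$. This market has range $\kappa$.

For a deterministic strategy, $\hat P(x_{1:T}):=\prod_tP_{a_t}(x_t)$ is also a probability distribution. Hence

$$\mathbb E\,R_T\ge\mathbb E\ln\frac{S_T(b)}{\hat S_T}=\mathbb E\ln\frac{\prod_tP_b(x_t)}{\hat P(x_{1:T})}\ge I(b;x_{1:T}).$$

To bound the mutual information, we estimate $b$. A direct calculation gives $P_b(x_i=\kappa)=p+\lambda b_i$, where

$$\lambda:=\frac{p(1-p)(\kappa-1)}{\bar x}\in\Big[\frac{p(\kappa-1)}3,\ p(\kappa-1)\Big].$$

Let $\hat b_i:=\big(\frac1T|\{t:x_{t,i}=\kappa\}|-p\big)/\lambda$. This estimator is unbiased, and

$$\mathbb E\|\hat b-b\|^2\le\frac{dp+\lambda}{T\lambda^2}\le\frac{18(d+\kappa-1)}{vT}\le\frac{90(d-1)}{vT}.$$

The first $d-1$ coordinates of $b$ have differential entropy $-\ln(d-1)!\ge-(d-1)\ln d$. Gaussians maximize entropy for a given second moment, so their conditional entropy given $x_{1:T}$ is at most $\frac{d-1}2\ln\frac{180\pi e}{vT}$. Since $180\pi e<1540$ and mutual information is nonnegative,

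$$I(b;x_{1:T})\ge\frac{d-1}2\ln\max\Big\{1,\frac{vT}{1540\,d^2}\Big\}\ge\Lambda(v)-\frac{d-1}2\ln1541\ge\Lambda(v)-4d.\qquad∎$$

## B List of Notation

| Symbol | Explanation |
|---|---|
| $d$, $T$ | number of assets, horizon |
| $x_t$, $a_t$, $b$ | returns, portfolio played, constant portfolio |
| $\hat S_T$, $S_T(b)$, $S_T^*$ | wealth of the strategy, of $b$, of the best $b$ |
| $R_T$, $R^*$ | regret, minimax regret |
| $\kappa$, $v$ | range, and $(\kappa-1)^2/\kappa$ |
| $\Lambda(y)$ | $\frac{d-1}2\ln(1+yT/d^2)$ |
| $g_t^\sigma$, $p_t^\sigma$, $\bar p_t^\sigma$ | smoothed maximum of width $\sigma$, its maximizer, the mean maximizer |
| $q_t$, $r_t$, $\mathcal N_t$ | offline estimator, unnormalized portfolio, normalizer |
| $\tau$, $\gamma$ | exponents of horizon and range |
| $m$, $Q$, $s$ | dimension, modulus and key in Assumption H |
| $\phi$, $\psi_s$, $B$ | ciphertext features, key weights, their dimension |
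| $J$, $\ell$ | number and length of stages |
| $H_j$, $N_j$, $M_j$ | live horses, number of possible counts, bound on the counts in stage $j$ |
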